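# The price of heterogeneity in leader–follower density control: a quadratic law for the worst-case leader mass

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leaders act on a large population through a single velocity field, although each follower has its own unknown drift. Existing robust designs replace these drifts by their extreme values $\pm k$ and arrive at a leader mass linear in $k$. We keep the drifts distinct and show that the relevant scale is $k^2/D$, where $D$ is the diffusion coefficient. We work with the mean-field model on a flat torus, with screened Coulomb repulsion, a smooth positive target and no bound on the leaders' speed. On the ring, for every nonconstant target and large $k/D$, a mass of order $k^2/D$ is necessary and sufficient to steer all populations of biased random walkers. If the drifts are only known to be bounded, no finite mass $M$ guarantees convergence: in every dimension, the optimal worst-case residual error is of order $k^2/(DM)$ for large $M$. For time-independent gradient drifts, in every dimension, we determine the exact minimum mass of each population. It is given by an entropic optimal transport potential, and it is attained by a feedback that uses only the total density and bounds on the drifts.

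## I. Introduction

In traffic, crowd management and swarm robotics, a group of controlled agents often has to shape the distribution of a larger uncontrolled group. Continuification treats such problems at the level of densities and then maps the resulting control back to the agents [4], [5]. When only the leaders are actuated, a basic design question is how many of them are needed. This is the herdability problem [6]. For identical diffusing followers, Maffettone et al. [2] computed the leader mass that makes a given target density feasible.

Real followers are not identical. Salzano, Maffettone and di Bernardo [1], building on the directly actuated case [3], let each follower have an unknown drift of size at most $k$. They replace the population by two bounding systems, in which all followers drift at $+k$ or all at $-k$. For these systems they design a switching feedback and derive a mass requirement that grows linearly with $k$.

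The bounding systems leave out one effect. Followers with different drifts separate in space even while their total density stays on target. Where two groups meet, their mean drift can change by order $k$ over a distance of order $D/k$. The leaders must cancel this change, and their mass limits the compression they can produce. The mass needed to control a heterogeneous population is therefore not determined by the bounding systems.

In this paper we determine it from the mean-field model that retains the individual drifts.

- One explicit feedback, using only the total density, reduces the error to $O(k^2/(DM))$ for all drifts bounded by $k$. It gives exact convergence if the divergence of the drifts is at most a small multiple of $M$. It needs a mass of order $D+k^2/D$ on the ring, and a logarithmic factor more in higher dimensions (Theorem 1).
- For large $M$, no strategy has a worst-case error of smaller order. Convergence under all bounded drifts is thus impossible with any finite mass (Theorem 2).
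- On the ring, for every nonconstant target and large $k/D$, two groups with constant biases can force a mass of order $k^2/D$, even if the biases are known (Theorem 3).
- For time-independent gradient drifts we find the exact threshold of every population. To leading order it is proportional to the largest local variance of the drifts, divided by $D$ (Theorem 4 and Corollary 1).

The lower bounds hold for arbitrary time-varying leader distributions.

The last result links herdability with entropic optimal transport [7], [8]. Related dynamics have been studied without the leader constraint: populations coupled by a common pressure in [9], and diffusions that preserve two marginals and converge to the entropic plan in [10]. Other borrowed techniques are credited where they are used.

## II. Mathematical modeling

### A. Microscopic model

Agents move on $\Omega=(\mathbb R/2\pi\mathbb Z)^d$. Follower $i$ has a type $\theta_i$, drawn from a probability measure $\mu$ on a compact metric space $\Theta$, and

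$$
\dot x_j^L=u_j,\qquad
\mathrm dx_i=\Big[\frac{M}{N^L}\sum_{j=1}^{N^L}f(x_i-x_j^L)+g_{\theta_i}(x_i,t)\Big]\mathrm dt+\sqrt{2D}\,\mathrm dW_i .
$$

The followers have total mass one and the leaders have total mass $M>0$. The kernel is

$$
f=-\nabla G,\qquad (\ell^{-2}-\Delta)G=2\delta_0 .
$$

For $d=1$ this is the exponential kernel of [1], [2], with interaction length $\ell$. The function $G$ is positive and even, and $\int G=2\ell^2$.

### B. Macroscopic model

Let $\rho_\theta$ be the probability density of the followers of type $\theta$, and let $\rho^L$ be the leaders' density. All our results concern the mean-field model

$$
\partial_t\rho_\theta+\operatorname{div}[\rho_\theta(v+g_\theta)]=D\Delta\rho_\theta,\qquad v=-\nabla\phi,\quad \phi=G*\rho^L. \tag{1}
$$

The measured output is the total density $\rho=\int\rho_\theta\,\mathrm d\mu$.

A *population* consists of $(\Theta,\mu)$, the drifts $g_\theta$ and positive initial densities. Drifts and initial densities are smooth in $x$, with all space derivatives jointly continuous in all variables. The only quantitative assumptions are

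$$
|g_\theta|\le k\qquad\text{and, where stated,}\qquad |\operatorname{div}g_\theta|\le k_1 ,\tag{2}
$$

with $k>0$. Biased random walkers, $g_\theta=b_\theta(t)$, have $k_1=0$.

By the definition of $G$,

$$
\operatorname{div}v=2\rho^L-\ell^{-2}\phi. \tag{3}
$$

Hence, as in [2], the only signed density of mass $M$ that generates $v=-\nabla\varphi$, with $\int\varphi=0$, is

$$
\mathcal D_M\varphi=\frac M{|\Omega|}+\frac12\big(\ell^{-2}\varphi-\Delta\varphi\big). \tag{4}
$$

### C. Problem statement

Fix a smooth probability density $\bar\rho>0$ and an exponent $p\in(d,\infty)$. Then $f\in L^{p'}$, where $p'=p/(p-1)$. The setting of [1] is $d=1$, $p=2$.

An *input* is a measurable $\rho^L\ge0$ with mass $M$ at each time, bounded on bounded time intervals. It *steers* a population if

$$
\lim_{t\to\infty}\|\rho(\cdot,t)-\bar\rho\|_p=0 .
$$

A *strategy* assigns an input to each population, in such a way that the input on $[0,T]$ does not depend on the drifts after time $T$. Every well-posed deterministic feedback is a strategy. We ask which masses allow steering, and which accuracy is possible otherwise.

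Positive constants $c,C,c_0,C_0,\dots$ depend only on $d,\ell,\bar\rho$ and $p$. In particular, they do not depend on $k,k_1,D,M$ or the population.

## III. Control design

### A. Followers control design and deconvolution

Set

$$
y=\log(\rho/\bar\rho),\qquad E(t)=\operatorname{osc}y=\max_xy-\min_xy,\qquad \eta(t)=\mathrm e^{-t}.
$$

Since $\rho$ and $\bar\rho$ have equal mass, $\|y\|_\infty\le E$. With $\gamma=c_0M$, we choose

$$
v=D\nabla\log\bar\rho+w,\qquad w=\nabla\zeta,\qquad \operatorname{div}(\bar\rho w)=\bar\rho q,\qquad q=\gamma\,\frac{y-\int y\bar\rho}{E+\eta}, \tag{5}
$$

where $\int\zeta=0$. The first term of $v$ is the feedforward action of [2]. Prescribing the divergence of a flux follows [1], [3].

We have $|q|\le\gamma$. Elliptic $W^{2,s}$ estimates with $s>d$, followed by the identity $\Delta\zeta=q-w\cdot\nabla\log\bar\rho$, give

$$
\|\zeta\|_{C^1}+\|\Delta\zeta\|_\infty\le C\gamma. \tag{6}
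$$

The leader density obtained from (4) thus differs from $M/|\Omega|$ by at most $C(D+\gamma)$. We fix $c_0\le1$ so small that this density is at least $M/(2|\Omega|)$ whenever $M\ge CD$.

The closed loop is well posed. Indeed, $\rho\mapsto v$ is locally Lipschitz in the uniform norm on positive densities, and it gains one Hölder derivative. The usual contraction and bootstrap arguments give a unique local solution, smooth in $x$. By (6) and the maximum principle, the $\rho_\theta$ stay between positive constants on bounded time intervals. The solution is therefore global.

### B. Stability analysis

Let $L=1$ if $d=1$, and $L=\log(2+M/D)$ if $d\ge2$.

**Theorem 1.** *There is $C_0$ with the following property. Suppose that*

$$
M\ge C_0\big(D+Lk^2/D\big), \tag{7}
$$

*and apply (5) to any population with $|g_\theta|\le k$.*

*(a) For all large $t$, $\ \|\log(\rho/\bar\rho)\|_\infty\le C_0k^2/(DM)$.*

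*(b) If also $|\operatorname{div}g_\theta|\le k_1\le M/C_0$, then $\|\log(\rho/\bar\rho)\|_\infty\le\mathrm e^{-t}$ for all large $t$.*

*Proof.* Put $\varepsilon=k^2/(D\gamma)$. By (7), taking $C_0$ large makes $D/\gamma$, $k/\gamma$ and $L\varepsilon$ as small as needed. In case (b) the same holds for $k_1/\gamma$.

*Step 1: smoothing estimates.* We split $w=w_1+w_2$ so that

$$
\|\nabla w_1\|_\infty\le\Lambda:=C\gamma L,\qquad \|w_2\|_\infty\le CD,\qquad \|\operatorname{div}w_2\|_\infty\le C\gamma, \tag{8}
$$

with $\Lambda\ge\gamma$. For $d=1$, take $w_2=0$. For $d\ge2$, take $w_1=\mathrm e^{a_0\Delta}w$ with $a_0=(D/\gamma)^2$. Then

$$
w_2=-\int_0^{a_0}\nabla \mathrm e^{a\Delta}\Delta\zeta\,\mathrm da,\qquad \nabla w_1=-\int_{a_0}^\infty\nabla^2\mathrm e^{a\Delta}\Delta\zeta\,\mathrm da .
$$

On $L^\infty(\Omega)$, the operators $\nabla\mathrm e^{a\Delta}$ and $\nabla^2\mathrm e^{a\Delta}$ have norms at most $Ca^{-1/2}$ and $Ca^{-1}\mathrm e^{-a/2}$. Thus (8) follows from (6).

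Let $S_{t,s}$ be the propagator of $\partial_t=\mathcal A:=D\Delta-w_1\cdot\nabla$. For $0<T=t-s\le1/\Lambda$ we claim that

$$
\|\partial_jS_{t,s}h\|_\infty+\|S_{t,s}\partial_jh\|_\infty\le\frac{C\|h\|_\infty}{\sqrt{DT}}. \tag{9}
$$

We use a standard change of drift; compare [11]. Write $S_{t,s}h(x)=\mathbb E\,h(X^x_T)$, where

$$
\mathrm dX_a^x=-w_1(X_a^x,t-a)\,\mathrm da+\sqrt{2D}\,\mathrm dW_a,\qquad X_0^x=x .
$$

The processes $X_a^x+\xi a/T$ and $X_a^x+\xi(1-a/T)$ solve this equation with an extra drift of size at most $2|\xi|/T$. They start at $x$ and $x+\xi$, respectively. By Girsanov's theorem and Pinsker's inequality, the laws of $X_T^x+\xi$ and of $X_T^{x+\xi}$ are within $L^1$ distance $C|\xi|/\sqrt{DT}$ of the law of $X_T^x$. This proves (9). Since the argument bounds the kernel, (9) also holds for families $h_\theta$ with the norm $\sup_x\int|h_\theta(x)|\,\mathrm d\mu$.

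The ratios $r_\theta=\rho_\theta/\bar\rho$ satisfy

$$
\partial_tr_\theta=\mathcal Ar_\theta+\beta\cdot\nabla r_\theta-qr_\theta-\operatorname{div}(g_\theta r_\theta)-r_\theta\,g_\theta\cdot\nabla\log\bar\rho, \tag{10}
$$

where $\beta=D\nabla\log\bar\rho-w_2$. Note that $|\beta|\le CD$ and $|\operatorname{div}\beta|\le C\gamma$. The function $r=\rho/\bar\rho$ solves (10) with the mean drift $g=r^{-1}\int g_\theta r_\theta\,\mathrm d\mu$, and $|g|\le k$.

*Step 2: the effect of the drift over a short window.* Let $\tau=A\varepsilon/\gamma$, with $A\ge1$ chosen below. Fix $s$. Let $Z$ solve the equation of $r$ without the term $-qr$, with $Z(\cdot,s)=1$. Then $Y=Z-1$ satisfies

$$
\partial_tY=\mathcal AY+\operatorname{div}(\beta Y-gZ)-Y\operatorname{div}\beta-Zg\cdot\nabla\log\bar\rho .
$$

Let $Y_*$ be the supremum of $|Y|$ on $\Omega\times[s,s+\tau]$. If $AL\varepsilon$ is small, then $\Lambda\tau\le1$, and Duhamel's formula with (9) gives

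$$
Y_*\le C\sqrt{\tau/D}\,\big[DY_*+k(1+Y_*)\big]+C\tau\big[\gamma Y_*+k(1+Y_*)\big].
$$

Here $D\tau\le\gamma\tau=A\varepsilon$ and $k\tau\le k\sqrt{\tau/D}=\sqrt A\,\varepsilon$. The terms containing $Y_*$ on the right can therefore be absorbed. We obtain $\operatorname{osc}\log Z\le C_1\sqrt A\,\varepsilon$, with $C_1\ge1$ independent of $A$.

Choose $A=16C_1^2$, and then $C_0$ large enough to make $AL\varepsilon$ small. On the window,

$$
\operatorname{osc}\log Z\le\delta:=4C_1^2\varepsilon=\gamma\tau/4 .
$$

*Step 3: proof of (a).* The quotient $\tilde r=r/Z$ solves

$$
\partial_t\tilde r=\mathcal A\tilde r+(\beta-g+2D\nabla\log Z)\cdot\nabla\tilde r-q\tilde r .
$$

Let $\tilde E=\operatorname{osc}\log\tilde r$, and let $x_+$ and $x_-$ be maximum and minimum points of $\tilde r$. We have $|\tilde E-E|\le\delta$ and $y(x_+)-y(x_-)\ge\tilde E-\delta$.

Take $s$ so large that $\eta(s)\le\delta$. At almost every time at which $\tilde E\ge4\delta$, the maximum principle yields

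$$
\tilde E'\le-[q(x_+)-q(x_-)]\le-\gamma\,\frac{\tilde E-\delta}{\tilde E+2\delta}\le-\frac\gamma2 .
$$

Since $\tilde E(s)=E(s)$ and $\gamma\tau/2=2\delta$, it follows that

$$
E(s+\tau)\le\max\{E(s)-\delta,\ 5\delta\}.
$$

This holds for every large $s$. Hence $E\le5\delta$ eventually, which proves (a).

*Step 4: proof of (b).* By Step 3, $1/2\le r\le2$ for large times. Let $N(t)=\sup_x\int|\nabla r_\theta|\,\mathrm d\mu$. Write (10) as

$$
\partial_tr_\theta=\mathcal Ar_\theta+(\beta-g_\theta)\cdot\nabla r_\theta-a_\theta r_\theta,\qquad |a_\theta|\le C\gamma .
$$

For large $s$ and $s<t\le s+1/\Lambda$, estimate (9) gives

$$
N(t)\le\frac C{\sqrt{D(t-s)}}+C\int_s^t\frac{(D+k)N(t')+\gamma}{\sqrt{D(t-t')}}\,\mathrm dt' .
$$

The supremum $N_*$ of $\sqrt{D(t-s)}\,N(t)$ on this interval thus satisfies

$$
N_*\le C+C\,\frac{D+k}{\sqrt{D\Lambda}}\,N_* .
$$

The last coefficient is small, so $N_*\le C$. Therefore $N\le C\sqrt{\Lambda/D}$ for all large times.

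Averaging (10) over $\mu$ now gives $\partial_tr=\mathcal Ar+\beta\cdot\nabla r-qr-F$, where

$$
|F|\le kN+C(k_1+k)\le C\big(\gamma\sqrt{L\varepsilon}+k_1+k\big)\le\gamma/16 .
$$

Evaluating at the extrema of $r$, we find that almost everywhere

$$
E'\le-\frac{\gamma E}{E+\eta}+\frac\gamma4 .
$$

For large $t$ this gives $(E-\eta)'\le-\gamma/8$ whenever $E\ge\eta$. Hence $E\le\eta$ after a finite time. ∎

### C. Leaders' control

The leader densities produced by (5), and by (18) below, are positive, smooth in space and locally Lipschitz in time. They solve $\partial_t\rho^L+\operatorname{div}(\rho^Lu)=0$ with

$$
u=-\frac{\nabla\Delta^{-1}\partial_t\rho^L}{\rho^L}.
$$

As in [1], this uses the time derivative of the leaders' reference. Leaders that start from another smooth positive density can follow a convex combination of that density and the reference on $[0,1]$. The convergence results are global, so they apply from $t=1$.

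## IV. Minimum leader mass for feasibility

### A. Bounded drifts

We first show that the error in Theorem 1(a) has the optimal order. The perturbation is a short wave that travels with the flow created by the leaders, so that they cannot average it out by moving the followers quickly.

**Theorem 2.** *There is $M_0$, depending on $k,D,d,\ell,\bar\rho,p$, with the following property. For every $M$, every strategy and every initial density, there is a population with a single type and $|g|\le k$ such that*

$$
\liminf_{T\to\infty}\frac1T\int_0^T\|\rho-\bar\rho\|_p\,\mathrm dt\ge\frac{c\,k^2}{D\max\{M,M_0\}} .
$$

*Consequently, for fixed $k,D$ and all large $M$,*

$$
\frac{c\,k^2}{DM}\le\inf_{\text{strategies}}\ \sup_{|g_\theta|\le k}\ \limsup_{t\to\infty}\|\rho-\bar\rho\|_p\le\frac{C\,k^2}{DM}. \tag{11}
$$

*Proof.* The argument uses $M$ only as an upper bound on the leader mass, so we may assume $M\ge M_0$.

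Let $\omega(R)=\sup_{|\xi|_\infty\le R}\|f(\cdot+\xi)-f\|_{p'}$, which tends to zero with $R$. Partition $\Omega$ into cubes $Q_j$ of side $R$, with $\omega(R)\le D/k$. Let $0\le\chi_j\le1$ be rescaled copies of one smooth bump, supported inside $Q_j$.

Let $v_1$ be the first component of $v$, and let $\bar v_j(t)$ be its average on $Q_j$. The inequalities of Young and Jensen, together with (3), give

$$
\|v\|_{p'}+\|\operatorname{div}(\bar\rho v)\|_1\le CM,\qquad \Big\|v_1-\sum_j\bar v_j\mathbf 1_{Q_j}\Big\|_{p'}\le CM\omega(R). \tag{12}
$$

For an integer $n\ge1/R$, put $\vartheta_j(t)=n\int_0^t\bar v_j$, with $\vartheta_j=0$ for $t\le0$. Since $|\bar v_j|\le CMR^{-d}$, there is a delay $\tau>0$ such that $|\vartheta_j(t)-\vartheta_j(t-\tau)|\le1$ for every input. Define

$$
g=-k\sum_j\chi_j\sin\big(nx_1-\vartheta_j(t-\tau)\big)\,\mathbf e_1,\qquad \Psi=\sum_j\chi_j\cos\big(nx_1-\vartheta_j(t)\big).
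$$

This defines $g$ by induction. The drift on $[0,i\tau]$ determines the input on that interval, which determines the drift on $[0,(i+1)\tau]$. The resulting drift is smooth in $x$, Lipschitz in $t$ and bounded by $k$.

Testing (1) with $\Psi$ gives

$$
\frac{\mathrm d}{\mathrm dt}\int\Psi(\rho-\bar\rho)=\int(\rho-\bar\rho)\mathcal T+\mathcal I, \tag{13}
$$

where

$$
\mathcal T=\partial_t\Psi+(v+g)\cdot\nabla\Psi+D\Delta\Psi,\qquad
\mathcal I=\int\bar\rho\,g\cdot\nabla\Psi+\int\Psi\big[D\Delta\bar\rho-\operatorname{div}(\bar\rho v)\big].
$$

Up to an error $O(k/R)$, the function $g\cdot\nabla\Psi$ equals

$$
\frac{kn}2\sum_j\chi_j^2\Big[\cos\big(\vartheta_j(t)-\vartheta_j(t-\tau)\big)-\cos\big(2nx_1-\vartheta_j(t)-\vartheta_j(t-\tau)\big)\Big].
$$

The first cosine is at least $\cos1$. After one integration by parts, the second contributes $O(k/R)$ to $\mathcal I$. Thus

$$
\mathcal I\ge ckn-C(k/R+M+D).
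$$

In $\partial_t\Psi+v\cdot\nabla\Psi$, the terms of order $n$ contain the factor $\bar v_j-v_1$. By (12),

$$
\|\mathcal T\|_{p'}\le C\big(nM\omega(R)+M/R+kn+Dn^2\big).
$$

Take $n=\lceil C_2M/k\rceil$ with $C_2$ large, and then take $M_0$ large. We obtain $\mathcal I\ge M$ and $\|\mathcal T\|_{p'}\le CDM^2/k^2$. Since $|\int\Psi(\rho-\bar\rho)|\le2$, averaging (13) in time proves the lower bound. The upper bound in (11) is Theorem 1(a). ∎

**Remark 1.** The drift just constructed has divergence at most $C\max\{M,M_0\}$. For large $M$, the condition $k_1\le M/C_0$ in Theorem 1(b) is therefore sharp up to the constant.

### B. Zero dynamics

The remaining lower bounds come from the motion of the types when their total density equals $\bar\rho$. We use the following standard regularity result [12, Chs. 6–8].

**(R)** Let $b\in L^\infty(I;L^s(\Omega))$, with $s>d+2$ and $I$ an open interval. Every distributional solution of $\partial_t\varrho+\operatorname{div}(b\varrho)=D\Delta\varrho$ consisting of probability measures has a positive continuous density. On unit time intervals at distance at least one from the left end of $I$, a Hölder norm of $\varrho$ and the $L^2$ norm of $\nabla\varrho$ are bounded in terms of $d,s,D$ and $\|b\|$.

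**Lemma 1.** *Suppose that an input of mass $M$ steers a population with time-independent drifts. Then there are nonnegative measures $\sigma(t)$ of mass $M$, $t\in\mathbb R$, and, for $\mu$-almost every $\theta$, probability solutions $\hat\rho_\theta$ of (1) on $\Omega\times\mathbb R$ with velocity $\hat v=f*\sigma$, such that*

$$
\int\hat\rho_\theta\,\mathrm d\mu\equiv\bar\rho .
$$

*Moreover, $\hat v\in L^\infty(\mathbb R;L^s)$ for every $s<\infty$, so (R) applies uniformly in $\theta$.*

*Proof.* Consider the measures $\pi_t^n=\rho_\theta(x,t+n)\,\mathrm dx\,\mathrm d\mu$. For large times, $\int\rho|v|\le\|\rho\|_p\|v\|_{p'}$ is bounded. Hence the integrals of $\chi(x)h(\theta)$ against $\pi^n_t$, with $\chi$ smooth and $h$ continuous, are equi-Lipschitz in $t$.

Along a subsequence, $\pi_t^n$ therefore converges weakly, locally uniformly in $t$, to a measure $\pi_t$ with marginals $\bar\rho$ and $\mu$. We may also assume that the shifted inputs converge weakly, as space-time measures, to $\sigma(t)\,\mathrm dt$.

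Only the term containing $v$ needs care in the weak formulation. Put $m_n=\int h(\theta)\rho_\theta(\cdot,t+n)\,\mathrm d\mu$. This term is the integral, against the shifted input, of

$$
B_n(x',t)=\int m_n(x,t)\,\nabla\chi(x)\cdot f(x-x')\,\mathrm dx .
$$

The functions $m_n$ converge weakly in $L^p$, locally uniformly in $t$. The translates of $f$ form a compact subset of $L^{p'}$. So $B_n$ converges locally uniformly to a continuous function, and the term passes to the limit. Disintegrating $\pi_t\,\mathrm dt$ with respect to $\mu$, and using a countable dense family of test functions, gives the solutions $\hat\rho_\theta$.

Finally, averaging their equations gives, for almost every $t$,

$$
\operatorname{div}(\bar\rho\hat v)=\operatorname{div}\Big(D\nabla\bar\rho-\int g_\theta\hat\rho_\theta\,\mathrm d\mu\Big).
$$

The field in brackets is uniformly bounded and $\hat v$ is a gradient. Elliptic $W^{1,s}$ estimates give the last claim. ∎

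### C. Biased random walkers on the ring

**Theorem 3.** *Let $d=1$ and let $\bar\rho$ be nonconstant. There are $b,m\in(0,1)$, depending only on $\bar\rho$, with the following property. Let a fraction $m$ of the followers have constant drift $bk$, and let the others have constant drift $k$. If $k\ge CD$, every input that steers this population, from any initial state, has mass*

$$
M\ge c\,k^2/D .
$$

*Conversely, if $k\ge D$ and $M\ge Ck^2/D$, the feedback (5) steers every population with biases $|b_\theta(t)|\le k$.*

*Proof.* The converse is Theorem 1(b) with $k_1=0$. We prove the lower bound. Until $m$ is chosen, constants do not depend on it.

*Step 1: choice of $b$.* Let $J_0=2\pi/\int\bar\rho^{-1}$. The function $J_0/\bar\rho$ is nonconstant and has average one. By Sard's theorem it takes a regular value $\alpha\in(0,1)$. Set $b=1-\alpha$. Then $V_0=J_0/\bar\rho-\alpha$ has at least one zero, and all its zeros are simple.

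There is a smooth periodic weight $\xi$ with

$$
\xi'V_0-\xi V_0'\ge c>0 . \tag{14}
$$

To construct it, let $\chi_s$ be a mollifier of unit mass and width $s$, centered at a zero of $V_0$. Let $h$ be periodic with $h'=A(1-2\pi\chi_s)$, and put $\xi=-V_0'+hV_0$. The left side of (14) equals

$$
(V_0')^2-V_0V_0''+AV_0^2-2\pi AV_0^2\chi_s .
$$

For large $A$ the sum of the first three terms is positive, because the zeros are simple. The last term is $O(As)$, so a small $s$ gives (14).

*Step 2: reduction to one equation.* Apply Lemma 1. Use $kt$ as the new time variable and put $\epsilon=D/k\le1$. Let $a$ be the partial density of the group with drift $bk$, so that $\int a=m$. Let $z=a/\bar\rho\in[0,1]$ be its local fraction, and put $\lambda=\bar\rho'/\bar\rho$.

The total density is stationary, so the total flux is a function $J(t)$ of time alone. This gives

$$
\hat v/k=J/\bar\rho-1+\alpha z+\epsilon\lambda . \tag{15}
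$$

Since $\int\hat v=0$, we have $J\int\bar\rho^{-1}=2\pi-\alpha\int z$. Thus $J$ is continuous and $|J-J_0|\le Cm$. With $V=J/\bar\rho-\alpha$, the equation of $a$ becomes

$$
a_t+[a(V+\alpha z)]_x=\epsilon(\bar\rho z_x)_x , \tag{16}
$$

or equivalently

$$
z_t+(V+2\alpha z-\epsilon\lambda)z_x=\alpha\lambda z(1-z)+\epsilon z_{xx}.
$$

By parabolic regularity, the bounded solution $z$ is smooth in $x$.

*Step 3: slope bounds.* We use Oleinik's one-sided argument [13]. Differentiating the last equation shows that $N=\max_xz_x\ge0$ satisfies

$$
N'\le-2\alpha N^2+C(1+N).
$$

The solution exists for all negative times, so $z_x\le C$. It follows that $\int|z_x|=2\int(z_x)_+\le C$. Since $\int z\le Cm$, it also follows that $\max z\le C\sqrt m$.

The opposite slope bound comes from the leaders. On the ring $G$ is bounded, so (3) gives $\hat v_x\ge-CM$. By (15), $z_x\ge-C(1+M/k)$. Therefore

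$$
\int z_x^2\le\|z_x\|_\infty\int|z_x|\le C(1+M/k).
$$

*Step 4: a weighted balance.* Multiply (16) by $2\xi a$ and integrate by parts. The nonlinear term is handled by the identity

$$
a(az)_x=\tfrac23(a^3)_x/\bar\rho+a^3(1/\bar\rho)' .
$$

We obtain

$$
\frac{\mathrm d}{\mathrm dt}\int\xi a^2\ge\int(\xi'V-\xi V_x)a^2-C\int z^3-C\epsilon\Big(1+\int z_x^2\Big).
$$

By (14) and Step 3, the first two terms together are at least $(c-C\sqrt m)\int z^2$, with constants depending only on $\bar\rho$. Fix $m$ so small that this coefficient is at least $c/2$. Since $\int z^2\ge cm^2$,

$$
\frac{\mathrm d}{\mathrm dt}\int\xi a^2\ge cm^2-C\epsilon(1+M/k).
$$

The integral $\int\xi a^2$ is bounded for all time, so the right side cannot be positive. Hence $1+M/k\ge ck/D$, which proves the claim for $k\ge CD$. ∎

**Remark 2.** A single group with constant drift $b_0\in[-k,k]$ is held at $\bar\rho$ by the static field $v=D\lambda+b_0(J_0/\bar\rho-1)$. By (4) this needs mass at most $C(k+D)$. In particular, each bounding system of [1] has a linear requirement, whereas the mixture in Theorem 3 has a quadratic one.

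### D. Gradient drifts: the exact threshold

Now let $d$ be arbitrary and $g_\theta=-\nabla U_\theta(x)$. This describes, for example, followers attracted to different destinations. A static potential $\varphi$ drives type $\theta$ to the Gibbs density

$$
\Gamma_\theta[\varphi]=\frac{\mathrm e^{-(U_\theta+\varphi)/D}}{\int\mathrm e^{-(U_\theta+\varphi)/D}} .
$$

The equation $\int\Gamma_\theta[\varphi]\,\mathrm d\mu=\bar\rho$ is the Schrödinger system of entropic optimal transport between $\bar\rho$ and $\mu$, with cost $U_\theta(x)$ and regularization $D$. For a bounded cost it has a bounded solution, unique up to an additive constant [8].

Let $\phi^*$ be the solution with zero mean, and put $\rho^*_\theta=\Gamma_\theta[\phi^*]$. With $Z_\theta$ the normalizing constant of $\rho^*_\theta$,

$$
\phi^*+D\log\bar\rho=D\log\int\mathrm e^{-U_\theta/D}Z_\theta^{-1}\,\mathrm d\mu ,
$$

so $\phi^*$ is smooth.

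Let $\langle\cdot\rangle_x$ denote the average over the types present at $x$, that is, with respect to $(\rho_\theta^*(x)/\bar\rho(x))\,\mathrm d\mu$. Put $\operatorname{Var}_x(g)=\langle|g|^2\rangle_x-|\langle g\rangle_x|^2$. Differentiation gives the familiar covariance identities (compare [14]):

$$
\nabla\phi^*=\langle g\rangle_x-D\nabla\log\bar\rho,\qquad
\Delta\phi^*=\frac{\operatorname{Var}_x(g)}D+\langle\operatorname{div}g\rangle_x-D\Delta\log\bar\rho. \tag{17}
$$

Define

$$
M^*=\frac{|\Omega|}2\max_x\big(\Delta\phi^*-\ell^{-2}\phi^*\big),\qquad \sigma^*=\mathcal D_M\phi^* .
$$

Then $\sigma^*\ge0$ if and only if $M\ge M^*$. Under (2), identity (17) gives $\|\phi^*\|_\infty\le C(k+D)$ and

$$
\sigma^*\le B:=M/|\Omega|+C(k+k_1+D).
$$

The controller does not know $\phi^*$. It places the leaders where the smoothed excess of followers is largest:

$$
\rho^L=\frac B{1+\exp[-(\psi-h)/\eta]},\qquad\psi=G*(\rho-\bar\rho),\qquad\eta=\mathrm e^{-t}. \tag{18}
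$$

Here $h(t)$ is the unique number for which $\int\rho^L=M$. The map $\rho\mapsto\rho^L$ is bounded, and it is Lipschitz in the uniform norm on bounded time intervals. The closed loop is therefore globally well posed.

**Theorem 4.** *Consider a population with time-independent gradient drifts satisfying (2).*

*(a) If $M<M^*$, no input steers it.*

*(b) If $M\ge M^*$, then under (18) the error $\|\rho-\bar\rho\|_\infty$ tends to zero exponentially, from every initial state.*

*Proof.* Let $H(\varrho|\Gamma)=\int\varrho\log(\varrho/\Gamma)$ and $I(\varrho|\Gamma)=\int\varrho|\nabla\log(\varrho/\Gamma)|^2$. We use the logarithmic Sobolev inequality $I\ge\kappa H$ on $\Omega$, where $\kappa>0$ depends only on $d$ and a bound on $\operatorname{osc}\log\Gamma$ [15]. The flux of type $\theta$ in (1) is

$$
j_\theta=-D\rho_\theta\nabla\log\big(\rho_\theta/\Gamma_\theta[\phi]\big).
$$

*(a)* Suppose that some input steers the population, and take the solution given by Lemma 1. Its potential $\hat\phi=G*\sigma$ is bounded in $W^{1,s}$, $s>d$, uniformly over almost all times. Consider

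$$
\mathcal F=\iint\hat\rho_\theta\,(D\log\hat\rho_\theta+U_\theta)\,\mathrm dx\,\mathrm d\mu .
$$

By (R), $\mathcal F$ is bounded and the chain rule applies. It gives

$$
\mathcal F'=-D^2\int I\big(\hat\rho_\theta|\Gamma_\theta[\hat\phi]\big)\,\mathrm d\mu-\int\nabla\hat\phi\cdot\Big(\int \hat\jmath_\theta\,\mathrm d\mu\Big)\mathrm dx .
$$

The total flux is divergence free, because the total density is stationary. So the last term vanishes, however the leaders move. Hence there are times $t_n$ at which

$$
\int H\big(\hat\rho_\theta|\Gamma_\theta[\hat\phi]\big)\,\mathrm d\mu\to0 .
$$

By Pinsker's inequality, $\int\Gamma_\theta[\hat\phi(t_n)]\,\mathrm d\mu\to\bar\rho$ in $L^1$.

Along a subsequence, $\sigma(t_n)$ converges weakly to a measure $\sigma_\infty\ge0$ of mass $M$, and $\hat\phi(t_n)\to G*\sigma_\infty$ uniformly. The limit solves the Schrödinger system, so it equals $\phi^*$ up to a constant. Thus $\sigma^*=\sigma_\infty\ge0$, and $M\ge M^*$.

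*(b)* Let $\mathcal S$ be the set of densities $0\le\sigma\le B$ of mass $M$. It contains $\sigma^*$. Put

$$
\mathcal R(\sigma)=-\int\Big[\sigma\log\frac\sigma B+(B-\sigma)\log\Big(1-\frac\sigma B\Big)\Big]\in\big[0,B|\Omega|\big].
$$

The density (18) is the unique maximizer of $\int\sigma\psi+\eta\mathcal R(\sigma)$ over $\mathcal S$. We use the Lyapunov functional

$$
\mathcal V=D\int H(\rho_\theta|\rho_\theta^*)\,\mathrm d\mu+\int(\rho^L-\sigma^*)\psi+\eta\mathcal R(\rho^L).
$$

By maximality, $\mathcal V\ge D\int H(\rho_\theta|\rho^*_\theta)\,\mathrm d\mu$. Also by maximality, the terms of $\mathcal V'$ containing $\partial_t\rho^L$ cancel. Since $G$ is even,

$$
\mathcal V'=\iint\partial_t\rho_\theta\Big[D\log\frac{\rho_\theta}{\rho^*_\theta}+\phi-\phi^*\Big]\mathrm dx\,\mathrm d\mu+\eta'\mathcal R(\rho^L).
$$

The bracket equals $D\log(\rho_\theta/\Gamma_\theta[\phi])$ up to a term constant in $x$. Moreover, $\eta'<0$ and $0\le\phi\le2\ell^2B$. Hence, with $\kappa$ independent of $t$ and $\theta$,

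$$
\mathcal V'\le-\kappa D^2\int H\big(\rho_\theta|\Gamma_\theta[\phi]\big)\,\mathrm d\mu .
$$

We compare the right side with $\mathcal V$ by the convexity argument used for mean-field Langevin dynamics [16], [17]. For each type,

$$
DH\big(\rho_\theta|\Gamma_\theta[\phi]\big)-DH\big(\rho^*_\theta|\Gamma_\theta[\phi]\big)=DH(\rho_\theta|\rho^*_\theta)+\int(\rho_\theta-\rho^*_\theta)(\phi-\phi^*).
$$

The $\mu$-average of the last integral is $\int(\rho^L-\sigma^*)\psi$. Relative entropies are nonnegative, so

$$
D\int H\big(\rho_\theta|\Gamma_\theta[\phi]\big)\,\mathrm d\mu\ge\mathcal V-\eta B|\Omega| .
$$

It follows that $\mathcal V'\le-\kappa D(\mathcal V-B|\Omega|\mathrm e^{-t})$, and $\mathcal V$ decays exponentially. By Pinsker's inequality, so does $\|\rho-\bar\rho\|_1$.

Finally, $|v|\le B\|f\|_1$, so (R) bounds a Hölder norm of $\rho$ uniformly for $t\ge1$. Interpolation gives exponential decay in the uniform norm. ∎

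**Corollary 1.** *For time-independent gradient drifts satisfying (2),*

$$
\Big|M^*-\frac{|\Omega|}{2D}\max_x\operatorname{Var}_x(g)\Big|\le C(k+k_1+D).
$$

*If $k_1\ge k$, the least mass that steers all such populations is*

$$
\frac{|\Omega|\,k^2}{2D}+O(k_1+D).
$$

*The leading term depends neither on the target nor on the interaction length.*

*Proof.* The first estimate follows from (17). Since $\operatorname{Var}_x(g)\le k^2$, it remains to attain this value.

Take two groups of equal size, with $U_\pm=\mp k\sin(x_1-x_0)$. Put $T=\tanh[k\sin(x_1-x_0)/D]$. Replacing $x_0$ by $x_0+\pi$ changes the sign of $\int\bar\rho T$, so this integral vanishes for some $x_0$. For that choice, $\bar\rho(1\pm T)$ are probability densities with average $\bar\rho$. They are the Gibbs densities of

$$
\phi^*=D\log\cosh\frac{k\sin(x_1-x_0)}D-D\log\bar\rho+\text{const}. \tag{19}
$$

At $x_1=x_0$ the groups are equally represented and have drifts $\pm k\mathbf e_1$. The variance there is $k^2$. ∎

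**Remark 3.** For identical followers without drift, $M^*$ is the feasibility threshold of [2]. In general, part (a) allows the input to depend on the entire population, while (18) uses only $\rho$ and the bounds (2). Within this class, knowing the individual drifts saves no leader mass.

## V. An explicit example

We take the parameters of the simulations in [1]: $d=1$, $D=0.1$, $\ell=\pi$, $\bar\rho\propto\mathrm e^{\cos x}$, and drifts bounded by $k=2$. Consider two equal groups with drifts $\pm k\cos x$.

For either group alone, $\phi^*=\pm k\sin x-D\cos x$, and

$$
M^*=\pi(1+\ell^{-2})\sqrt{k^2+D^2}\approx6.9 .
$$

For the mixture, (19) holds with $x_0=0$ by symmetry. The potential has zero mean and is smallest at $x=0$, so $\phi^*(0)<0$. Its second derivative there is $k^2/D+D$. Hence

$$
M^*\ge\pi\big(k^2/D+D\big)>125 .
$$

For comparison, [1] computes a requirement of $17$, and uses a mass of $30$, for constant biases spread uniformly over $[-2,2]$. The example does not contradict that simulation, which concerns a different population. It shows that such masses are not enough for all drifts of the same size.

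## VI. Conclusions

We studied leader–follower density control without replacing the followers' drifts by their extreme values. For large $k/D$, the worst-case leader mass is of order $k^2/D$ for biased random walkers on the ring with a nonconstant target. For time-independent gradient drifts, in any dimension, we found the exact threshold of each population and a feedback that attains it. For drifts that are only bounded, exact convergence cannot be guaranteed, and the optimal error for large mass is of order $k^2/(DM)$.

The results concern the mean-field model with a centrally measured total density. The leaders are unperturbed and their speed is not bounded. For non-gradient or time-dependent drifts in dimension $d\ge2$, a logarithmic factor separates our sufficient mass from the quadratic lower bound. Closing this gap, treating finite populations, and deciding which bias distributions on the ring need only a linear mass remain open.
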